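# A Short Proof of the $\frac{1-\alpha}{2+\epsilon}$ Approximation Bound for Deadline-Constrained Offloading in Multi-Access Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the Deadline-constrained Task offloading and Resource allocation Problem ($\mathsf{DTRP}$), in which no task may receive more than a fraction $\alpha<1$ of any capacity. Gao and Easwaran showed that $\mathsf{DTRP}$ has a deterministic polynomial-time $\frac{1-\alpha}{2+\epsilon}$-approximation for every $\epsilon>0$. Their proof converts the solution of a Linear Program (LP) into a tripartite hypergraph and invokes two rounding theorems. We obtain the same guarantee by rounding the same LP in a simpler way. Following the iterative relaxation of Ahmadian and Friggstad, we trade each capacity constraint for one pair of tasks that must be separated. These pairs form a bipartite graph, and its better color class is the solution. The proof uses only elementary facts about linear programming.

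## I. Introduction

In Multi-access Edge Computing (MEC), a device saves energy by sending a task through an Access Point (AP) to a server. The task needs enough bandwidth and computation to meet its deadline, and it competes with other tasks for both. $\mathsf{DTRP}$ asks for the task mapping, resource allocations and transmission powers that save the most energy, when no task may take more than a fraction $\alpha<1$ of an AP or a server.

The main theorem of Gao and Easwaran [1] gives a polynomial-time $\frac{1-\alpha}{2+\epsilon}$-approximation for this problem. Their algorithm, $\mathtt{GMA}$, solves an LP and splits every AP and server into several nodes. It builds two bipartite graphs, merges them into a weighted tripartite hypergraph, and then solves and rounds a matching LP. Feasibility rests on an adaptation of the Shmoys–Tardos rounding theorem [2]. The factor $\frac12$ comes from the hypergraph matching theorem of Chan and Lau [3], which in turn needs an extreme-point ordering and a local-ratio recursion.

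This paper keeps the first LP and replaces the whole rounding stage. The resulting algorithm, Relax and Two-Color ($\mathtt{RTC}$), has three steps: 1) Discretize the allocations and form the LP. 2) Drop the capacity constraints one at a time, each when all but two of its candidates fit within a fraction $1-\alpha$ of the capacity. 3) Separate the two exceptions at every AP and server by a two-coloring.

The contributions are the following.

- We prove the approximation theorem of [1] for all $0\le\alpha<1$ and $\epsilon>0$, with $\mathtt{RTC}$ in place of $\mathtt{GMA}$ as the algorithm attaining the bound. The rounding analysis consists of one count of tight constraints and the fact that a union of two matchings is bipartite. Neither [2] nor [3] is needed.
- For $\alpha<\frac12$, we note that the same argument with a larger reserve and no coloring gives the ratio $\frac{2-4\alpha}{2+\epsilon}$. This is the better bound when $\alpha<\frac13$.

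**Paper Organization.** Section II reviews earlier work and identifies the ideas we borrow. Section III defines the problem, Section IV gives the algorithm and its proof, and Section V concludes.

## II. Literature Review

Among offloading studies, [1] is the source of the model, the geometric discretization and the LP with reserved capacity. Our Lemma 1 is its Lemma 2, which we prove again. Later work by Gao *et al.* [4] gives a local-ratio $\frac1{10}$-approximation for a closely related problem, with no dependence on $\alpha$.

After discretization, $\mathsf{DTRP}$ is a version of the coupled placement problem of Korupolu *et al.* [5]. It is also a special case of the demand matching problem with a matroid constraint studied by Ahmadian and Friggstad [6], whose method is the closest to ours. They use iterative relaxation [7], [8] to find a solution that respects every capacity once the two largest demands on it are ignored. They then prune this solution, in part by splitting paths and cycles of large demands into matchings. This gives seven feasible parts in the bipartite case, and a ratio of $1-O(\alpha^{1/3})$ for small demands. Pan and Goemans [9] sharpen the relaxation step when there is no matroid constraint, and Chen [10] uses the same dropping rule as [6] in coflow scheduling.

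Our Lemma 2 is a special case of Claim 8 and Lemma 9 of [6], and its proof follows their idea. We prove it in full, since our setting needs no uncrossing, matroid contraction or residual capacities. What we add is the observation that, with the capacity reserve of [1], the relaxed solution splits into just two feasible parts (Lemma 3). This yields exactly the bound of [1].

## III. System Model and Problem Formulation

### A. MEC Architecture

We use the model of [1]. The sets of tasks, APs and servers are $\mathcal I$, $\mathcal J$ and $\mathcal K$, with sizes $I$, $J$ and $K$. Task $i$ has input size $s_i$, needs $\eta_i$ CPU cycles per bit, and has deadline $d_i$. It can reach the APs in $\mathcal J_i\subseteq\mathcal J$, and it consumes energy $E_i^l$ if run locally.

AP $j$ has $b_j$ bandwidth units of size $\bar b$, and server $k$ has $c_k$ computation units of size $\bar c$. The delay between them is $\delta_{jk}$. A device can transmit with at most $p_{max}$ power units of size $\bar p$. The resource allocation bound is $\alpha\in[0,1)$. We call the APs and servers *resources*. A co-located AP and server count as two resources.

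### B. Problem Formulation

*Task Offloading:* Let $\gamma_{ij}=\bar pG_{ij}/\sigma^2>0$, where $G_{ij}$ is the channel gain and $\sigma^2$ is the noise power. Sending task $i$ to AP $j$ with $b$ bandwidth units and $p$ power units takes time

$$t_{ij}(b,p)=\frac{s_i}{b\,\bar b\,\log_2(1+\gamma_{ij}p)},$$

and the saved energy is

$$E_i^l-p\,\bar p\;t_{ij}(b,p). \tag{1}$$

*Server Computing:* With $c$ computation units on server $k$, the task meets its deadline if

$$t_{ij}(b,p)+\delta_{jk}+\frac{s_i\eta_i}{c\,\bar c}\le d_i. \tag{2}$$

A feasible solution of $\mathsf{DTRP}$ offloads a subset of the tasks. Each offloaded task $i$ receives an AP $j\in\mathcal J_i$, a server $k$, and positive integers $b\le\alpha b_j$, $c\le\alpha c_k$ and $p\le p_{max}$ that satisfy (2). The allocations must total at most $b_j$ at each AP $j$ and at most $c_k$ at each server $k$. The objective is to maximize the sum of (1) over the offloaded tasks.

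In the variables of [1], an offloaded task has $x_{ij}=y_{ik}=1$ and $(b_{ij},c_{ik},p^o_{ij})=(b,c,p)$, and all other variables are zero. We write $OPT_P$ for the optimal value of a problem $P$. As in [1], evaluating the formulas of the model counts as an elementary operation.

## IV. RTC Approximation Algorithm

Algorithm 1 states $\mathtt{RTC}$. The three subsections define its terms and analyze the LP formulation (line 1), the relaxation (lines 2–5) and the coloring (lines 6–7).

> **Algorithm 1: Relax and Two-Color ($\mathtt{RTC}$)**
>
> 1. Let $S\leftarrow\mathcal N$, the set of feasible combinations, and let $R\leftarrow\mathcal J\cup\mathcal K$.
> 2. Find an optimal vertex $z$ of $\mathsf{LP}(S,R)$.
> 3. Delete from $S$ every $e$ with $z_e=0$.
> 4. If $R=\emptyset$, go to line 6.
> 5. Remove from $R$ one resource that is releasable for $S$, and go to line 2.
> 6. Form a graph $\mathcal G$ on the node set $S$: for each resource used by at least two members of $S$, join the two with the largest demands on it.
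> 7. Properly two-color $\mathcal G$, and return the color class that saves more energy.

Ties are broken arbitrarily throughout.

### A. Resource Allocation Discretization and LP Formulation

Fix $\epsilon>0$ and let $\varphi=1+\frac\epsilon2$. The *levels* of a resource with capacity $q$ are the positive integers of the form

$$\min\{\lfloor\varphi^m\rfloor,\lfloor\alpha q\rfloor\},\qquad m=0,1,2,\dots$$

There are at most $2+\log_\varphi q$ levels. For every integer $b$ with $1\le b\le\alpha q$, some level lies in $[b,\varphi b]$: take the least $m$ with $\varphi^m\ge b$.

A *combination* $e=\langle i,j,B,k,C\rangle$ consists of a task $i$, an AP $j\in\mathcal J_i$ with a level $B$, and a server $k$ with a level $C$. It leaves time $t=d_i-\delta_{jk}-s_i\eta_i/(C\bar c)$ for offloading. If $t>0$, the least integer power that meets the deadline is

$$p_e=\left\lceil \big(2^{\,s_i/(B\bar bt)}-1\big)/\gamma_{ij}\right\rceil,$$

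and we let $E_e$ be the saved energy (1) at this power. The combination is *feasible* if $t>0$, $p_e\le p_{max}$ and $E_e>0$. Let $\mathcal N$ be the set of feasible combinations.

The combination $e$ uses exactly two resources. Its *demands* on them are $a_{je}=B/b_j$ and $a_{ke}=C/c_k$, and both are at most $\alpha$. For $S\subseteq\mathcal N$, let $S_i$ be the members that belong to task $i$, let $S_r$ be the members that use resource $r$, and let $E(S)=\sum_{e\in S}E_e$.

Call $S$ *admissible* if $|S_i|\le1$ for every task $i$ and $\sum_{e\in S_r}a_{re}\le1$ for every resource $r$. An admissible set is a feasible solution of $\mathsf{DTRP}$ with value $E(S)$.

For $S\subseteq\mathcal N$ and a set $R$ of resources, define

$$
\begin{aligned}
\mathsf{LP}(S,R):\qquad \max\ &\sum_{e\in S}E_ez_e\\
\text{subject to: }\ &\sum_{e\in S_i}z_e\le1 &&\forall i\in\mathcal I,\\
&\sum_{e\in S_r}a_{re}z_e\le1-\alpha &&\forall r\in R,\\
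&z_e\ge0 &&\forall e\in S.
\end{aligned}
\tag{3}
$$

The feasible region contains $0$ and lies in $[0,1]^S$, so an optimal vertex exists. Following [1], we write $\mathsf{RDP}$ for the initial program $\mathsf{LP}(\mathcal N,\mathcal J\cup\mathcal K)$.

**Lemma 1.** $OPT_{\mathsf{RDP}}\ge\frac{1-\alpha}{\varphi}\,OPT_{\mathsf{DTRP}}$.

*Proof.* Take an optimal solution of $\mathsf{DTRP}$. We may assume that every offloaded task has a positive saving, since the others can be left out. For each offloaded task, raise its allocations $b$ and $c$ to levels $B\in[b,\varphi b]$ and $C\in[c,\varphi c]$, obtaining a combination $e$. The original power $p$ still satisfies (2), so $t>0$ and $p_e\le p$.

The energy subtracted in (1) is proportional to $p/(b\log_2(1+\gamma_{ij}p))$. This decreases in $b$. It is nondecreasing in $p$, because $\log_2(1+\gamma_{ij}p)$ is concave and vanishes at $p=0$. Hence $E_e$ is at least the original saving, and $e\in\mathcal N$.

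The combinations obtained belong to distinct tasks and place total demand at most $\varphi$ on each resource. Setting $z_e=\frac{1-\alpha}{\varphi}$ on them and $z_e=0$ elsewhere therefore gives a feasible solution of $\mathsf{RDP}$ with at least the stated value. ∎

### B. Capacity Constraint Relaxation

A resource $r$ is *releasable* for $S$ if there is a set $P\subseteq S_r$ with $|P|\le2$ such that

$$\sum_{e\in S_r\setminus P}a_{re}\le1-\alpha. \tag{4}$$

The best choice of $P$ is the two members with the largest demands on $r$, or all of $S_r$ if $|S_r|\le 2$. A releasable resource stays releasable when $S$ shrinks, since we can intersect $P$ with the smaller set.

**Lemma 2.** *Let $z$ be a vertex of $\mathsf{LP}(S,R)$ with all coordinates positive. If $R=\emptyset$, then $z_e=1$ for all $e\in S$. Otherwise, some $r\in R$ is releasable for $S$.*

*Proof.* At least $|S|$ constraints are tight at a vertex, and here none of them is a nonnegativity constraint. The sets $S_i$ are disjoint, so at most $\sum_{e\in S}z_e$ task constraints are tight. Thus $|S|\le\sum_{e\in S}z_e+|R|$, that is,

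$$\sum_{e\in S}(1-z_e)\le|R|. \tag{5}$$

Every term on the left is nonnegative, which settles the case $R=\emptyset$.

Now let $R\ne\emptyset$. Each combination uses two resources, so (5) gives $\sum_{r\in R}\sum_{e\in S_r}(1-z_e)\le2|R|$. Hence some $r\in R$ satisfies

$$\sum_{e\in S_r}(1-z_e)\le2. \tag{6}$$

If $|S_r|\le2$, then $r$ is releasable. Otherwise, let $P$ consist of the two members of $S_r$ with the largest demands on $r$. Let $\mu$ be the smaller of these two demands, and let $T=S_r\setminus P$. Inequality (6) says that $\sum_{e\in T}(1-z_e)\le\sum_{e\in P}z_e$, so

$$\sum_{e\in T}a_{re}(1-z_e)\;\le\;\mu\sum_{e\in T}(1-z_e)\;\le\;\mu\sum_{e\in P}z_e\;\le\;\sum_{e\in P}a_{re}z_e .$$

Adding $\sum_{e\in T}a_{re}z_e$ to both ends gives $\sum_{e\in T}a_{re}\le\sum_{e\in S_r}a_{re}z_e\le1-\alpha$, which is (4). ∎

### C. Conflict Graph Coloring

**Lemma 3.** *Suppose that $|S_i|\le1$ for every task and that every resource is releasable for $S$. Then the graph $\mathcal G$ of line 6 is bipartite, and both classes of any proper two-coloring are admissible.*

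*Proof.* Each combination uses one AP and one server. The edges created by APs therefore form a matching, and so do the edges created by servers. Every cycle alternates between the two matchings and so has even length. Hence $\mathcal G$ is bipartite.

Fix a color class and a resource $r$. The class contains at most one of the two largest members of $S_r$, which contributes demand at most $\alpha$. By (4), the remaining members contribute at most $1-\alpha$. The total is at most $1$. ∎

**Theorem 1.** *For every $0\le\alpha<1$ and $\epsilon>0$, the deterministic algorithm $\mathtt{RTC}$ runs in time polynomial in the input size and $1/\epsilon$. It returns a feasible solution of $\mathsf{DTRP}$ with value*

$$OBJ_{\mathtt{RTC}}\;\ge\;\frac12\,OPT_{\mathsf{RDP}}\;\ge\;\frac{1-\alpha}{2+\epsilon}\,OPT_{\mathsf{DTRP}}.$$

*Proof.* Line 3 restricts the LP to a face containing $z$. The remaining coordinates thus form a positive vertex of the restricted LP, with the same value. By Lemma 2, line 5 can always be carried out. The loop therefore ends after solving $J+K+1$ LPs of polynomial size, and an optimal vertex of each can be found in polynomial time.

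Dropping a constraint cannot lower the optimum, so the final $z$ has value at least $OPT_{\mathsf{RDP}}$. By Lemma 2, it equals $1$ throughout the final set $S$. Hence $E(S)\ge OPT_{\mathsf{RDP}}$, and the task constraints give $|S_i|\le1$ for every task.

Every resource was releasable when it left $R$, and it remains so. By Lemma 3, both color classes are admissible, and the better one saves at least $\frac12E(S)$. Lemma 1 and $2\varphi=2+\epsilon$ give the second inequality. ∎

**$\mathtt{RTC}$ Time Complexity Analysis.** Let $U$ and $V$ be the largest numbers of levels of an AP and of a server, so that $|\mathcal N|\le IJUKV$. The bound $\mathcal O((IJUKV)^3)$ in [1] charges cubic time for solving an LP. $\mathtt{RTC}$ can be implemented within the same bound under this accounting.

After the first LP, (5) leaves at most $n=I+J+K$ variables. From then on, the proof needs only a vertex whose value is no smaller than the previous one. When a constraint is dropped, the current point is a vertex or lies on an edge of the enlarged polytope, so at most one simplex pivot reaches such a vertex. Deleting a zero variable takes at most one degenerate pivot. All later rounds together thus use $\mathcal O(n)$ pivots of $\mathcal O(n^2)$ operations each, and $n=\mathcal O(IJK)$.

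**Discussion.** The factor $\frac12$ is lost only in the coloring, which can be avoided when $\alpha<\frac12$. Replace $1-\alpha$ by $1-2\alpha$ in (3) and (4). Lemmas 1 and 2 and their proofs hold with the same replacement. The final set $S$ then has demand at most $(1-2\alpha)+2\alpha=1$ on every resource, so it is itself admissible, and

$$E(S)\ge\frac{1-2\alpha}{\varphi}\,OPT_{\mathsf{DTRP}}=\frac{2-4\alpha}{2+\epsilon}\,OPT_{\mathsf{DTRP}}.$$

This is the capacity violation bound of [6] applied with a larger reserve. The ratio exceeds $\frac12$ when $\alpha<\frac14$ and $\epsilon<2-8\alpha$. For $\alpha=\frac16$ and $\epsilon=0.2$, one of the settings in [1], it is about $0.61$, compared with $0.38$ from Theorem 1.

## V. Conclusion

This paper gave a short, self-contained proof that $\mathsf{DTRP}$ has a deterministic polynomial-time $\frac{1-\alpha}{2+\epsilon}$-approximation for all $0\le\alpha<1$ and $\epsilon>0$. Discretization costs the factor $\varphi$, reserving room for one task costs $1-\alpha$, and choosing one of two color classes costs $\frac12$. The results are worst-case guarantees, and an experimental comparison of $\mathtt{RTC}$ with $\mathtt{GMA}$ is left for future work.
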